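# Sharp completion time of irregular Tree Gradient Coding in the single-port, shifted-exponential model

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree Gradient Coding protects gradient aggregation against slow workers and spreads the communication over a tree. For two-level trees with a different fan-in at each level, Kulkarni gave upper and lower bounds on the expected completion time. Their communication terms differ by up to a factor of two.

We close this gap in the same model: independent shifted-exponential computation times, a fixed straggler ratio, and parents that receive one message at a time. For every depth $L\ge2$ and every message time, we determine the expected completion time up to $O(\min\{1,\sqrt{\log N/n}\})$ times the scale of the exponential. Here $N$ is the number of workers and $n$ is the smallest fan-in. When $n\to\infty$ and $\log N\le n^{o(1)}$, we also find the second-order term with its exact constant. A finite formula gives the exact distribution on every such tree. Finally, we find an asymptotically best two-level topology when the worker budget is large and the message time is small.

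## Contents

1. Introduction
2. Background
3. Work
4. Conclusion
5. Future Work

# Chapter 1. Introduction

Large models are trained by dividing the data among many workers and adding up their partial gradients. A synchronous iteration then suffers from two delays.

1. **Stragglers.** The sum is unavailable until the slow workers respond.
2. **Congestion.** Responses sent to one receiver queue behind each other.

Gradient Coding [2] uses redundancy against the first delay. Tree Gradient Coding (TGC) [3] applies it at every parent of a tree, which also reduces the second. The two delays overlap, because fast workers transmit while slow ones are still computing. This work measures that overlap.

## 1.1 Problem gap and Contributions

Consider a tree with fan-ins $n_1,\dots,n_L$ and straggler ratio $\alpha$, so that a parent needs $k_\ell=(1-\alpha)n_\ell$ messages from level $\ell$. A message takes time $t_c$. A computation takes time $t_0$ plus an exponential variable of mean $\theta$. For $L=2$, the main result of Kulkarni [1, (3.8)–(3.9)] is

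$$
\begin{aligned}
\mathbb E[T_C]&\ge t_0+\theta\log\tfrac1\alpha+\big(\max(k_1,k_2)-o(\max(n_1,n_2))+1\big)t_c+o(1),\\
\mathbb E[T_C]&\le t_0+\theta\log\tfrac1\alpha+(k_1+k_2)t_c+o(1),
\end{aligned}\tag{1.1}
$$

where $T_C$ is the completion time. The lower bound is derived for $t_c$ larger than the mean computation time. For regular trees of depth $L$, [3, Theorem 2] gives bounds of the same kind, whose communication terms differ by a factor of order $L$.

Three further questions are left open in [1]: the case of comparable communication and computation times, a closed form for the mean, and the best topology for a given number of workers.

Our contributions, for fixed $\alpha\in(0,1)$, are as follows.

1. **Matching bounds** for all $L\ge2$, all fan-ins and all $t_c\ge0$ (Theorem 1):
$$\mathbb E[T_C]=t_0+\max\{\theta\log\tfrac1\alpha,\;k_Lt_c\}+\sum_{\ell<L}k_\ell t_c+O\big(\theta\min\{1,\sqrt{\log N/n}\}\big).$$
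2. **The second-order term**, uniformly in $t_c$, when $n\to\infty$ and $\log N\le n^{o(1)}$ (Theorem 2). It shows that the error $\theta\sqrt{\log N/n}$ occurs with either sign.
3. **The exact distribution and mean**, as explicit polynomials (Theorem 3).
4. **An asymptotically best two-level topology**, as the worker budget grows and $t_c/\theta\to0$ (Theorem 4).
5. **An exponentially accurate formula** when $t_c/\theta$ is bounded below and $\log N=o(n_L)$ (Theorem 5). This includes comparable communication and computation times.

# Chapter 2. Background

## 2.1 Gradient Descent

Each step of gradient descent needs the sum of the gradients of a loss function over $d$ data points. The completion time is the time taken to deliver this sum to the master in one step.

## 2.2 Gradient Coding

In the scheme of Tandon et al. [2], each of $\nu$ workers processes a fraction $(s+1)/\nu$ of the data and returns one linear combination of partial gradients. Any $\nu-s$ of these messages determine the sum.

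## 2.3 Tree Gradient Coding

In TGC, due to Reisizadeh, Prakash, Pedarsani and Avestimehr [3], a worker keeps part of the data it is given and distributes the rest to its children by a gradient code. It later decodes their contribution, adds its own, and sends one message upward. As in [1], *irregular* means that the fan-in may depend on the level.

### 2.3.1 Other literature on completion time

Reisizadeh and Pedarsani [4] studied the overlap of computation and communication at a single receiver, to first order. Such a receiver is a queue with i.i.d. arrival times, whose fluid and diffusion limits were obtained by Honnappa, Jain and Ward [5]. The maximum in our first formula is the fluid limit of one such queue. Our task is to control the composition of these queues along a tree.

Park et al. [6] and Tang et al. [7] analyzed two-level coded systems with independent link delays and no queue at the receiver. Variants of TGC appear in [8, 9]. We have not consulted those two papers, and we treat only the equal-load scheme of [1, 3].

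We use two classical tools. One is Rényi's representation of exponential order statistics [10]. The other is the first-crossing recursion for order statistics, usually credited to Bolshev (see [11, 12]).

# Chapter 3. Work

## 3.1 Model

The master is at level $0$, and there are $L\ge2$ levels of workers. Each node at level $\ell-1$ has $n_\ell$ children and tolerates $s_\ell=\alpha n_\ell$ stragglers among them. The ratio $\alpha\in(0,1)$ is fixed, and only fan-ins with $\alpha n_\ell$ an integer are *admissible*. Put

$$k_\ell=n_\ell-s_\ell,\qquad K_\ell=k_1+\dots+k_\ell,\qquad K_0=0,\qquad n=\min_\ell n_\ell,\qquad N=\sum_{\ell=1}^L n_1\cdots n_\ell .$$

Every worker starts at time zero and processes $rd$ data points. Its computation time is $t_0+\theta X$, where $t_0=ard$ and $\theta=rd/\mu$. The variables $X$ are independent, with distribution function $F(x)=1-e^{-x}$.

A parent receives one message at a time, in order of readiness, and each reception takes time $t_c$. It can receive while it computes, and different parents receive in parallel. Decoding and broadcasting times are not counted. This is the model of [1, 3].

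We subtract $t_0$ from all times and divide by $\theta$. Write

$$T=\frac{T_C-t_0}{\theta},\qquad h=\frac{t_c}{\theta},\qquad q=\log\frac1\alpha,\qquad \sigma=\sqrt{\frac{1-\alpha}{\alpha}} .$$

Let $R_v$ be the time at which worker $v$ is ready to send, and $Q_v$ the time at which parent $v$ has enough messages. A leaf has $R_v=X_v$, and any other worker has $R_v=\max(X_v,Q_v)$. At the master, $Q_v=T$.

Suppose $v$ needs $k$ messages and its children are ready at times $R_{(1)}\le R_{(2)}\le\cdots$. The $j$th reception starts at $R_{(j)}$ or at the end of the previous reception, whichever is later. Hence

$$Q_v=\max_{1\le j\le k}\big\{R_{(j)}+(k-j+1)h\big\}.\tag{3.1}$$

Let $O_v$ be the $k$th smallest of the variables $X$ of the children of $v$. Let $X_{\min}$ be the smallest $X$ among all leaves. Taking $j=k$ in (3.1), and then $j=1$ repeatedly, gives

$$Q_v\ge R_{(k)}\ge O_v,\qquad T\ge K_ih+\min_{v\text{ at level }i}Q_v\quad(i<L),\qquad T\ge K_Lh+X_{\min}.\tag{3.2}$$

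We write $Q_\ell$ and $O_\ell$ for these variables at a parent whose children are at level $\ell$. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Positive constants $c,C$ depend only on $\alpha$ unless stated otherwise.

## 3.2 Computation load

The equal-load allocation derived in [1] has, ignoring rounding,

$$r=\Big(\sum_{i=1}^L\prod_{j=1}^i\frac{n_j}{s_j+1}\Big)^{-1}.\tag{3.3}$$

We need this value only to compare topologies in Theorem 4. The other theorems hold for any common load.

## 3.3 Asymptotic analysis

**Theorem 1.** For every tree in the model and every $t_c\ge0$,

$$\Big|\,\mathbb E[T_C]-t_0-\max\{\theta q,\,k_Lt_c\}-K_{L-1}t_c\Big|\le C\theta\min\Big\{1,\sqrt{\frac{\log N}{n}}\Big\}.$$

To describe the next term, define

$$b_\ell=\sigma\sqrt{\frac{\log n_\ell}{n_\ell}},\qquad A=k_{L-1}h\sqrt{n_L},\qquad 
g=\begin{cases}\sigma\sqrt{2\log A/n_L}&\text{if }k_Lh<q\text{ and }A>1,\\0&\text{otherwise,}\end{cases}$$

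$$\Delta=\max\Big\{K_Lh-q,\;\;K_{L-1}h-g,\;\;\max_{2\le\ell\le L}(K_{\ell-2}h+b_\ell)\Big\},\qquad 
\omega=\frac1{\sqrt{n_1}}+\max_{2\le \ell\le L}b_\ell+g .$$

**Theorem 2.** Suppose that $n\to\infty$ and $\log N\le n^{o(1)}$. The depth, the fan-ins and $t_c\ge0$ may otherwise vary arbitrarily. Then

$$\mathbb E[T_C]=t_0+\theta\log\frac1\alpha+\theta\,\mathbb E\max\Big\{\Delta,\frac{\sigma Z}{\sqrt{n_1}}\Big\}+o(\theta\omega).\tag{3.4}$$

If $k_Lh<q$, then $A<qn_{L-1}/\sqrt{n_L}\le N$ for large $n$. Thus, for large $n$,

$$n^{-1/2}\le\omega\le C\sqrt{\log N/n}.$$

As an example, take $L=2$, $n_1=n_2=n$ and $h=n^{-\gamma}$, and put $b=\sigma\sqrt{\log n/n}$. Theorem 2 gives

$$\mathbb E[T]=o(b)+\begin{cases}q+b,&\gamma\ge3/2,\\ q+k_1h-\sqrt{3-2\gamma}\;b,&1<\gamma<3/2,\\ 2k_1h,&\gamma<1.\end{cases}$$

So the order of the error in Theorem 1 is attained with both signs.

We prove three lemmas, then the lower bound, and then the upper bound. In Lemmas 1 and 2, $X_{(1)}\le\dots\le X_{(\nu)}$ are the order statistics of $\nu$ unit exponentials, $s=\alpha\nu$, $k=\nu-s$, and $O=X_{(k)}$. Rényi's representation [10] states that, jointly in $j$,

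$$X_{(j)}=\sum_{i\le j}\frac{E_i}{\nu-i+1}$$

with independent unit exponentials $E_i$. The first lemma collects standard facts.

**Lemma 1.**

1. $q-1/s\le\mathbb EO\le q$ and $\operatorname{Var}O\le\sigma^2/\nu$. For $u\ge0$, $\mathbb Ee^{-u(O-\mathbb EO)}\le e^{u^2\sigma^2/(2\nu)}$.
2. $\mathbb P(O>q+\frac12)\le e^{-c\nu}$.
3. $\mathbb P\big(\pm(O-q)>\sigma x/\sqrt\nu\big)=(1+o(1))(1-\Phi(x))$, uniformly for $0\le x\le\nu^{1/7}$.
4. $\mathbb E\max\{D,O-q\}=\mathbb E\max\{D,\sigma Z/\sqrt\nu\}+o(\nu^{-1/2})$, uniformly in $D$.

*Proof.* The mean is $\sum_{i=s+1}^\nu i^{-1}$, and the variance is $\sum_{i=s+1}^\nu i^{-2}\le1/s-1/\nu=\sigma^2/\nu$. Also $\mathbb Ee^{-u(E_i-1)}=e^u/(1+u)\le e^{u^2/2}$. This proves (1). Part (2) is Hoeffding's inequality for the number of samples below $q+\frac12$.

The density of $O$ is proportional to $F(t)^{k-1}e^{-(s+1)t}$ and is log-concave. At $t=q$, the function $(1-\alpha)\log F(t)-\alpha t$ has first derivative $0$ and second derivative $-\sigma^{-2}$. By Taylor's theorem, $\sqrt\nu(O-q)/\sigma$ has density $(1+o(1))c_\nu e^{-x^2/2}$, uniformly for $|x|\le2\nu^{1/7}$, for some number $c_\nu$. By log-concavity, the mass outside this range is $O(c_\nu e^{-2\nu^{2/7}})$. Hence $c_\nu\to(2\pi)^{-1/2}$, and (3) follows.

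Convergence in distribution with bounded second moments gives convergence in $L^1$ under a suitable coupling. This proves (4). ∎

**Lemma 2.** For large $n_L$ and all $h\ge0$,

$$\mathbb P\big(Q_L>\max\{k_Lh,O_L\}+n_L^{-1/2}\big)\le e^{-c\sqrt{n_L}}.$$

*Proof.* Let $\nu=n_L$ and $j\le k$. We have $X_{(j)}-\frac jkO=\sum_{i\le k}c_iE_i$, where $c_i=(\mathbf 1_{i\le j}-j/k)/(\nu-i+1)$. These coefficients satisfy $|c_i|\le1/s$ and

$$\sum_ic_i=-\frac1k\sum_{i\le j<i'\le k}\frac{i'-i}{(\nu-i+1)(\nu-i'+1)}\le-\frac{j(k-j)}{2\nu^2},\qquad \sum_ic_i^2\le\frac{j(k-j)}{ks^2}.$$

Take $\lambda=ks^2/(2\nu^2)$, which is a constant multiple of $\nu$. Since $\log\mathbb Ee^{uE_i}\le u+u^2$ for $|u|\le\frac12$, we get $\mathbb E\exp(\lambda\sum_ic_iE_i)\le1$.

Apply Markov's inequality, a union bound over $j$, and Lemma 1(2). Outside an event of probability $e^{-c\sqrt\nu}$, every $j\le k$ satisfies

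$$X_{(j)}-\frac{j-1}kO\le\frac1{2\sqrt\nu}+\frac{q+1/2}k\le\frac1{\sqrt\nu}.$$

The $j$th term of (3.1) is then at most $\frac{j-1}kO+\frac{k-j+1}k\,kh+\nu^{-1/2}$, which is at most $\max\{O,kh\}+\nu^{-1/2}$. ∎

**Lemma 3.** For every tree and every $u\ge2\log(2/\alpha)$,

$$\mathbb P(T>K_Lh+u)\le4\alpha^{-2}e^{-2u}.$$

In particular, $\mathbb E(T-K_Lh)^2\le C$.

*Proof.* Call a worker at level $\ell$ *late* if $R_v>u+(K_L-K_\ell)h$, and let $p_\ell$ be the probability of this. A parent at level $\ell-1$ with at most $s_\ell$ late children has $Q_v\le u+(K_L-K_{\ell-1})h$.

By Markov's inequality for the number of late pairs, more than $s_\ell$ children are late with probability at most

$$\binom{n_\ell}2p_\ell^2\Big/\binom{s_\ell+1}2\le p_\ell^2/\alpha^2 .$$

Thus $p_L=e^{-u}$ and $p_{\ell-1}\le e^{-u}+p_\ell^2/\alpha^2$. Since $e^{-u}\le\alpha^2/4$, induction gives $p_\ell\le2e^{-u}$. The pair bound at the master gives the tail estimate. The moment bound follows because $T\ge K_Lh$. ∎

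Both halves of Theorem 2 treat one case separately:

$$k_Lh<q\quad\text{and}\quad k_{L-1}h>b_L.\tag{3.5}$$

In this case

$$A>\sigma\sqrt{\log n_L}\to\infty,\qquad \frac g{k_{L-1}h}=\frac{\sigma\sqrt{2\log A}}A\to0,\qquad \frac1{h\sqrt{n_L}}\ge c\sqrt{n_L}.\tag{3.6}$$

For the rest of this section, fix $\eta\in(0,1/8)$ and take $n$ large. Constants $c$ in exponents may depend on $\eta$. No estimate depends on the level.

### Lower bound

We show that

$$\mathbb P(T<q+\Delta-2\eta\omega)\le1/n\tag{3.7}$$

by considering each term of $\Delta$. For the first term, (3.2) gives $T\ge K_Lh$ always.

*The second term.* Outside case (3.5), this term is at most the first term or $K_{L-2}h+b_L$. So assume (3.5), and let $v$ be at level $L-2$.

By (3.2) and Lemma 1(1), a child of $v$ is ready before $q-1/s_L-g$ with probability at most $e^{-n_Lg^2/(2\sigma^2)}=1/A$. Put

$$\lambda=\frac{n_{L-1}}A=\frac1{(1-\alpha)h\sqrt{n_L}}.$$

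By Chernoff's bound, fewer than $2\lambda$ children are ready that early, except with probability $e^{-\lambda/3}\le e^{-c\sqrt n}$. The index $j=\lceil2\lambda\rceil$ is at most $k_{L-1}$ by (3.6). Using it in (3.1) gives

$$Q_v\ge q-\frac1{s_L}-g+k_{L-1}h-2\lambda h\ge q+k_{L-1}h-g-\eta\omega,$$

because $1/s_L+2\lambda h=O(n_L^{-1/2})=o(b_L)$.

*The remaining terms.* Let $2\le\ell\le L$, let $v$ be at level $\ell-2$, and put

$$t=q+(1-\eta)\sigma\sqrt{\log n/n_\ell}.$$

Lemma 1(3) gives $\mathbb P(O_\ell>t)\ge n^{-(1-\eta)/2}$. Also $F(t)\le1-\alpha+\sigma\sqrt{\log n/n}$. So a child of $v$ is ready by time $t$ with probability at most

$$F(t)\,\mathbb P(O_\ell\le t)\le1-\alpha-cn^{-(1-\eta)/2}.$$

By Hoeffding's inequality, fewer than $k_{\ell-1}$ children are ready by then, except with probability $e^{-cn^\eta}$. In that event $Q_v>t$. Moreover,

$$b_\ell-\sigma\sqrt{\frac{\log n}{n_\ell}}\le\frac{\sigma\log(n_\ell/n)}{2\sqrt{n_\ell\log n}}\le\frac\sigma{\sqrt{n\log n}}=o(\omega),$$

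so $t\ge q+b_\ell-2\eta\omega$.

Take a union bound over the nodes at levels $0,\dots,L-2$. Since $\log N\le n^{o(1)}$, all these estimates hold together with probability at least $1-1/n$. Now (3.2) gives (3.7).

Since $T\ge K_Lh$, the variable $(q+\Delta-T)^+$ is bounded by a constant. As $\eta$ is arbitrary, (3.7) shows that its mean is $o(\omega)$. Together with $T\ge O_1$ and Lemma 1(4), this yields

$$\mathbb E[T]\ge q+\mathbb E\max\{\Delta,\sigma Z/\sqrt{n_1}\}-o(\omega).\tag{3.8}$$

For $L=2$, the union bound involves only the master. **Thus for two levels, (3.8) needs only $n\to\infty$.**

### Upper bound

Set $\delta=36\eta\omega$ and define

$$D_L=(k_Lh-q)^+,\qquad D_{L-1}=\max\{(k_{L-1}+k_L)h-q,\;k_{L-1}h-g,\;b_L\},$$

$$D_\ell=\max\{D_{\ell+1}+k_\ell h,\;b_{\ell+1}\}\qquad(\ell\le L-2).$$

Then $D_1=\Delta$. We prove by downward induction on $\ell$ that

$$\mathbb P(Q_\ell>q+x)\le\mathbb P\big(O_\ell>q+(1-4\eta)x-\eta\omega\big)+\frac1n\qquad\text{for all }x\ge D_\ell+\delta.\tag{3.9}$$

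The error terms are the same at every level, so they do not accumulate with depth.

For $\ell=L$, (3.9) follows from Lemma 2, since $n_L^{-1/2}\le\eta\omega$.

Assume (3.9) at level $\ell+1$. Fix $x\ge D_\ell+\delta$, write $k=k_\ell$, and put

$$y=q+D_{\ell+1}+\delta,\qquad z=q+(1-4\eta)x,\qquad t=\max(y,z).$$

If $\ell=L-1$ and (3.5) holds, let $y'=\max\{k_Lh,q-g\}+\delta$, so that $0\le y-y'\le g$. Otherwise let $y'=y$. In both cases

$$y'+kh\le q+x,\qquad kh\le2x.\tag{3.10}$$

In the first case this follows from the definition of $D_{L-1}$ and from $g\le kh/2$. In the second it follows from $D_{\ell+1}+kh\le D_\ell$.

Consider three events concerning the $n_\ell$ children.

- (a) At least $(y-y')/h$ are ready by time $y'$. This is no condition when $y'=y$.
- (b) At least $(1-2\eta)k$ are ready by time $y$.
- (c) At least $k$ are ready by time $t$.

Together they imply $Q_\ell\le q+x$. To see this, bound the $j$th term of (3.1) and use (3.10).

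- If $R_{(j)}\le y'$, the term is at most $y'+kh$.
- If $y'<R_{(j)}\le y$, then (a) gives $(j-1)h\ge y-y'$. The term is again at most $y'+kh$.
- If $R_{(j)}>y$, then (b) gives $k-j+1\le2\eta k$, and (c) gives $R_{(j)}\le z$. The term is at most $z+2\eta kh\le q+x$.

*Failure of (a).* We may assume that $\ell=L-1$ and that (3.5) holds. Lemmas 2 and 1(3) give

$$\mathbb P(Q_L\le y')\ge\mathbb P\big(O_L\le q-(1-\eta)g\big)-e^{-c\sqrt{n_L}}=A^{-(1-\eta)^2+o(1)}-e^{-c\sqrt{n_L}}\ge A^{-1+\eta}.$$

Here we used $A\to\infty$ and $\log A\le\log N\le n^{o(1)}$. Since $g\to0$, we also have $F(y')\ge(1-\alpha)/2$. The expected number of children ready by time $y'$ is therefore at least

$$\tfrac12kA^{-1+\eta}=\frac{A^\eta}{2h\sqrt{n_L}}.$$

By (3.6), this exceeds both $2g/h$ and $c\sqrt n$. By Chernoff's bound, (a) fails with probability at most $e^{-c\sqrt n}$.

*Failure of (b).* The induction hypothesis and Chebyshev's inequality give

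$$\mathbb P(Q_{\ell+1}>y)\le\mathbb P(O_{\ell+1}>q+\eta b_{\ell+1})+\frac1n\le\frac1{\eta^2\log n}+\frac1n\le\eta .$$

Since $y\ge q$, each child is ready by time $y$ with probability at least $(1-\eta)(1-\alpha)$. By Hoeffding's inequality, (b) fails with probability at most $e^{-cn}$.

*Failure of (c).* We have $t-q\ge D_{\ell+1}+\delta$. Since $x\ge b_{\ell+1}+\delta$, we also have

$$(1-4\eta)(t-q)-\eta\omega\ge(1-4\eta)^2(b_{\ell+1}+\delta)-\eta\omega\ge b_{\ell+1}-8\eta\omega+\frac\delta4-\eta\omega=b_{\ell+1}.$$

The induction hypothesis and Lemma 1(3) therefore give

$$\mathbb P(Q_{\ell+1}>t)\le\mathbb P(O_{\ell+1}>q+b_{\ell+1})+\frac1n\le\frac1{\sqrt{n\log n}}=o(\omega).$$

On $[0,q+1]$ we have $F'\ge\alpha/e$. So each child is ready by time $t$ with probability at least

$$F(t)-o(\omega)\ge F\big(\min\{z,q+1\}-\eta\omega\big).$$

Comparing binomial distributions and using Lemma 1(2), we see that (c) fails with probability at most $\mathbb P(O_\ell>z-\eta\omega)+e^{-cn}$. Adding the three failure probabilities proves (3.9).

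Now integrate the tail of $T=Q_1$. Use (3.9) for $\Delta+\delta\le x\le\Delta+\log n$. For larger $x$, use Lemma 3 and $q+\Delta\ge K_Lh$. This gives

$$\mathbb E[T]-q\le\mathbb E\max\Big\{\Delta+\delta,\frac{O_1-q+\eta\omega}{1-4\eta}\Big\}+O\Big(\frac{\log n}n\Big)\le\mathbb E\max\{\Delta,O_1-q\}+C\eta\omega .$$

The last step uses $\mathbb E|O_1-q|\le Cn_1^{-1/2}$, and $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, Lemma 1(4) and (3.8) complete the proof of Theorem 2. ∎

### Proof of Theorem 1

The quantity $\tau=K_{L-1}h+\max\{q,k_Lh\}$ lies in $[K_Lh,K_Lh+q]$. So Lemma 3 gives $|\mathbb E[T]-\tau|\le C$. This settles all trees with bounded $n$.

For the lower bound, Lemma 1(1) and Jensen's inequality show that the minimum of at most $N$ copies of $O_L$ has mean at least $q-1/s_L-\sigma\sqrt{2\log N/n_L}$. By (3.2), $\mathbb E[T]\ge\tau-C\sqrt{\log N/n}$.

For the upper bound, repeat the preceding argument with $g$ replaced by $0$ everywhere, including in $\Delta$ and $\omega$. Then $y'=y$ always, and $\omega=O(\sqrt{\log n/n})$. The condition on $N$ was used only for event (a) and to ensure $\omega\to0$, so it is no longer needed. We obtain $\mathbb E[T]\le\tau+C\sqrt{\log n/n}$. ∎

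## 3.4 Exact and Approximate analysis

Small trees call for an exact formula. For $1\le k\le\nu$, define

$$\Pi_{\nu,k}(v_0,\dots,v_{k-1})=\sum_{p=1}^k(-1)^{p-1}\sum_{0\le i_1<\dots<i_p<k}\frac{\nu!}{i_1!}\prod_{j=1}^p\frac{v_{i_j}^{\,i_{j+1}-i_j}}{(i_{j+1}-i_j)!},\qquad i_{p+1}=\nu .$$

Let $w=e^{-t_c/\theta}$ and $S_{L+1}=0$. For $\ell=L,\dots,1$, set

$$V_\ell(z)=1-\big(1-zw^{K_L-K_\ell}\big)\big(1-S_{\ell+1}(z)\big),$$

$$S_\ell(z)=\Pi_{n_\ell,k_\ell}\big(V_\ell(z),V_\ell(zw),\dots,V_\ell(zw^{k_\ell-1})\big).$$

**Theorem 3.** Let $t_c\ge0$, and allow any integers $0\le s_\ell<n_\ell$. Then $S_1(z)=\sum_{j=1}^Nc_j(w)z^j$, where the $c_j$ are polynomials with integer coefficients. For $y\ge0$,

$$\mathbb P(T_C>t_0+K_Lt_c+\theta y)=S_1(e^{-y}),\qquad\text{and}\qquad\mathbb E[T_C]=t_0+K_Lt_c+\theta\sum_{j=1}^N\frac{c_j(w)}j .$$

*Proof.* We first recall the first-crossing recursion [11, 12]. Let $Y_1,\dots,Y_\nu$ be i.i.d., and put $v_i=\mathbb P(Y_1>y+ih)$. Let $\pi_{\nu,k}$ be the probability that $Y_{(i+1)}>y+ih$ for some $0\le i<k$.

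The first such index equals $i$ exactly when $\nu-i$ of the variables exceed $y+ih$ and the other $i$ have no crossing of their own. Hence

$$\pi_{\nu,k}=\sum_{i=0}^{k-1}\binom\nu iv_i^{\nu-i}(1-\pi_{i,i}),\qquad\pi_{0,0}=0 .$$

Repeated substitution gives $\pi_{\nu,k}=\Pi_{\nu,k}(v_0,\dots,v_{k-1})$.

For a worker $v$ at level $\ell$, put $Y=R_v-(K_L-K_\ell)h$. By (3.1),

$$Q_\ell-(K_L-K_{\ell-1})h=\max_{0\le i<k_\ell}\{Y_{(i+1)}-ih\}.$$

We claim that for $y\ge0$, the variable $Y$ has tail $V_\ell(e^{-y})$ and this maximum has tail $S_\ell(e^{-y})$. At the leaves, $V_L(z)=z$, as required. The recursion passes from $V_\ell$ to $S_\ell$. The independence of $X_v$ and $Q_v$ passes from $S_\ell$ to $V_{\ell-1}$. This proves the claim.

The polynomial $\Pi_{\nu,k}$ has integer coefficients, no constant term, and degree at most $\nu$. So $S_1$ has the stated form. Integrating over $y\ge0$ gives the mean, since $T\ge K_Lh$. ∎

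For example, the experiments in [1] use $n_1=n_2=3$ and $s_1=s_2=1$. For that tree,

$$V_1(z)=1-(1-zw^2)\big(1-z^3-3w^2z^2(1-z)\big),\qquad S_1(z)=V_1(z)^3+3\big(1-V_1(z)\big)V_1(zw)^2 .$$

We next consider two cases of the message time.

### 3.4.1 Case 1: $t_c\ll\theta$

Here Theorem 2 gives an asymptotic solution of the problem posed in [1, Chapter 5]: minimize $\mathbb E[T_C]$ over two-level trees with $n_1+n_1n_2\le B$. The load is given by (3.3). Define

$$\theta_*=\frac{\alpha^2d}{(1+\alpha)\mu},\qquad h_*=\frac{t_c}{\theta_*},\qquad T_*=\theta_*(a\mu+q),$$

$$P=\sqrt{\frac{2B}{\log B}},\qquad H=\Big(\frac\sigma{(1-\alpha)h_*}\Big)^{2/3},\qquad \Psi(u)=\mathbb E\max\{u,Z\}=u\Phi(u)+\varphi(u).$$

Let $u_1\approx0.506$ solve $u\Phi(u)=\varphi(u)$, and let $u_2\approx0.307$ solve $2u\Phi(u)=\varphi(u)$. Let $u_*$ be the point of $[u_2,u_1]$ nearest to $(H/P)^3$, and put $x_*=\min\{u_*P,\;u_*^{2/3}H\}$.

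**Theorem 4.** Fix a rational $\alpha\in(0,1)$, $a\ge0$ and $\mu>0$. Let $B\to\infty$ and $0<h_*\to0$, at any relative rate. Over admissible two-level trees with at most $B$ workers,

$$\min\mathbb E[T_C]=T_*+(1+o(1))\,\frac{\theta_*\sigma\Psi(u_*)}{\sqrt{x_*}} .$$

This asymptotic value is attained by the largest admissible $n_1\le x_*$, together with the largest admissible

$$n_2\le\min\Big\{\frac B{n_1}-1,\;\frac q{(1-\alpha)h_*}\Big\}.\tag{3.11}$$

For the best regular two-level tree, the excess over $T_*$ is larger by a factor tending to infinity.

*Proof.* Put $x(u)=\min\{uP,u^{2/3}H\}$ and $J(u)=\sigma\Psi(u)/\sqrt{x(u)}$. For $u<(H/P)^3$, the derivative $J'(u)$ has the sign of $u\Phi(u)-\varphi(u)$. For larger $u$, it has the sign of $2u\Phi(u)-\varphi(u)$. Both expressions increase for $u>0$, so $J$ is minimized at $u_*$. Its minimum $J_*$ has order $\min(P,H)^{-1/2}$ and tends to zero.

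*The excess of a tree.* Let $\mathcal E=(\mathbb E[T_C]-T_*)/\theta_*$ and $\rho=\theta/\theta_*$. By (3.3),

$$\rho=\frac{s_1+1}{s_1}\cdot\frac{1+n_2/s_2}{1+n_2/(s_2+1)},\qquad \mathcal E=\rho\,\mathbb E[T]-q+(\rho-1)a\mu\ge\rho\,\mathbb EO_1-q .$$

The quantity $\frac{s_1+1}{s_1}\mathbb EO_1$ depends only on $n_1$ and is at least $\sum_{i=s_1}^{n_1-1}1/i>q$. The second factor of $\rho$ depends only on $n_2$ and exceeds $1$. So $\mathcal E$ stays bounded away from zero if either fan-in stays bounded. We may therefore assume $n\to\infty$, in which case $\rho=1+O(1/n)$.

Set

$$u=\max\big\{(n_1/H)^{3/2},\;\sqrt{n_1\log n_2/n_2}\big\},\qquad\text{so that}\qquad\max\{k_1h_*,b_2\}=\sigma u/\sqrt{n_1}.$$

We have $g=o(k_1h+b_2)$, because $\sqrt{\log A}/(A+\sqrt{\log n_2})\to0$ uniformly in $A\ge1$. Hence $\Delta\ge(1-o(1))\sigma u/\sqrt{n_1}$ and $\omega=O(\Psi(u)/\sqrt{n_1})$. For two levels, (3.8) needs no condition on $N$, and it gives

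$$\mathcal E\ge(1-o(1))\,\sigma\Psi(u)/\sqrt{n_1}.\tag{3.12}$$

By Theorem 2, this is an asymptotic equality when $k_2h_*\le q$ and $\log N\le n^{o(1)}$.

*Lower bound.* Suppose $n_1\le\sqrt B$. Since $n_2\le B/n_1$,

$$\frac{\log n_2}{n_2}\ge\frac{n_1}B\log\frac B{n_1}\ge\frac{n_1}{P^2}.$$

So $n_1\le x(u)$, and (3.12) gives $\mathcal E\ge(1-o(1))J(u)\ge(1-o(1))J_*$.

Suppose instead that $n_1>\sqrt B$, so that $n_2<\sqrt B$. With $\lambda=\sqrt B/P\to\infty$, we get

$$u/\sqrt{n_1}\ge\max\big\{\lambda PH^{-3/2},\sqrt{\lambda/P}\big\}\ge\sqrt{\lambda/\min(P,H)}.$$

Since $\Psi(u)\ge u$, it follows that $\mathcal E/J_*\to\infty$.

*Upper bound.* The stated tree has $n_1\sim x_*$, $n_1\le n_2=O(n_1^3)$ and $k_2h_*\le q$. So (3.12) is an asymptotic equality, and it suffices to show that $u\le u_*+o(1)$.

We have $(n_1/H)^{3/2}\le u_*$ by the choice of $n_1$. If the second entry in (3.11) is the smaller, then $n_1\log n_2/n_2=O(H^{-1/2}\log H)\to0$. Otherwise,

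$$\frac{n_1\log n_2}{n_2}=(1+o(1))\frac{n_1^2}B\log\frac B{n_1}\le u_*^2+o(1),$$

because $n_1\le u_*P$ and $x^2\log(B/x)$ increases on $(0,u_*P]$.

*Regular trees.* If $n_1=n_2$, then $n_1\le\sqrt B$ and $u\ge\sqrt{\log n_1}\to\infty$. Since $J(u)\ge\sigma\sqrt{u/\min(P,H)}$ for $u\ge1$, we get $\mathcal E/J_*\to\infty$. ∎

### 3.4.2 Case 2: $t_c$ comparable to or larger than $\theta$

In this case the completion time is governed by the fastest leaf.

**Theorem 5.** Fix $h_0>0$ and suppose that $t_c\ge h_0\theta$. There are constants $c,C>0$, depending only on $\alpha$ and $h_0$, such that every tree in the model satisfies

$$\mathbb P\big(T_C\ne t_0+K_Lt_c+\theta X_{\min}\big)\le CNe^{-2cn_L}$$

and

$$0\le\mathbb E[T_C]-\Big(t_0+K_Lt_c+\frac\theta{n_1\cdots n_L}\Big)\le C\theta\sqrt N\,e^{-cn_L}.$$

*Proof.* By (3.2) and Lemma 3, bounded values of $n_L$ can be absorbed into $C$. Put $j_0=\lceil(q+1)/h_0\rceil+1$. Consider the event on which both of the following hold.

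- Every sibling group of leaves has $X_{(j_0)}\le h_0$ and $X_{(k_L)}\le q+1$.
- Every other worker has $X_v\le k_Lh_0$.

By Hoeffding's inequality, the exponential tail, and a union bound, this event fails with probability at most $CNe^{-2cn_L}$.

On this event, each leaf group has $X_{(1)}\le h$ and $X_{(j)}\le(j-1)h$ for $2\le j\le k_L$. By (3.1), its parent has $R_v=Q_v=k_Lh+X_{(1)}$. Thus all ready times at level $L-1$ lie in an interval of length $h$.

Whenever the ready times at a level lie in such an interval, the maximum in (3.1) is attained at $j=1$. The parents' own computations are already finished, so their ready times again lie in an interval of length $h$. By induction, $T=K_Lh+X_{\min}$.

In all cases $0\le T-K_Lh-X_{\min}\le T-K_Lh$, and $\mathbb EX_{\min}=1/(n_1\cdots n_L)$. The Cauchy–Schwarz inequality and Lemma 3 give the bound on the mean. ∎

To compare with (1.1), take $L=2$, fix $d$, $a$, $\mu$ and $t_c>0$, and let $n_2\to\infty$ with $\log n_1=o(n_2)$. Then

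$$\mathbb E[T_C]=ard+(1-\alpha)(n_1+n_2)t_c+\frac{rd}{\mu n_1n_2}+e^{-\Omega(n_2)}.$$

The upper bound in (1.1) exceeds the true value by $\theta\log(1/\alpha)+o(1)$. The lower bound omits the queueing time at one of the two levels.

# Chapter 4. Conclusion

We determined the completion time of equal-load TGC with level-dependent fan-ins in the single-port, shifted-exponential model. For a fixed straggler ratio and $n\gg\log N$, straggling overlaps to first order with reception from the leaves, and each higher level adds its full reception time. Under the growth condition of Theorem 2, the next term is explicit. For large budgets and small message times, that term identifies an asymptotically best two-level tree, which is irregular. Its advantage over regular trees lies in the lower-order excess above $T_*$.

# Chapter 5. Future Work

We give no convergence rates in Theorems 2 and 4, so Theorem 3 is the appropriate tool for small systems. The optimization in Theorem 4 keeps the depth and the straggler ratio fixed. Unequal loads, other computation-time distributions, and trees whose fan-in varies within a level are not covered here.
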